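# Instance-Optimal Active Learning of Causal Trees from Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of interventional samples needed to orient a causal tree whose observational distribution is known. Greenewald et al. (2019) proved that their central node algorithm is within a factor of 2 of optimal, provided that each intervention returns infinitely many samples at unit cost. We obtain a constant-factor guarantee without this assumption. For every tree, every positive discrete distribution and every $\delta\le1/4$, our algorithm finds the root with probability at least $1-\delta$. Its expected number of *individual samples* is within a universal constant factor of that of the best adaptive algorithm for the same instance. The constant does not depend on the size of the tree, its degrees, the edge strengths or $\delta$. In this setting the central node algorithm can lose a factor $\Omega(n/\log^2 n)$. We also give extensions to arbitrary priors and to nodes that cannot be intervened on.

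## 1 Introduction

A causal tree without v-structures is determined by its skeleton and its root. Observational data reveal the skeleton, while the root has to be located by experiments. Greenewald et al. (2019) gave two kinds of guarantee for this task.

- Their main result (Theorem 1) compares with the optimum *for the given instance*. Under the uniform prior, intervening on central nodes takes at most twice the optimal expected number of interventions. Each intervention is assumed to orient all incident edges without error.
- Their finite-sample result (Theorem 4) is a worst-case bound of $O(\log(n/\delta)/\epsilon^2)$ samples, where $\epsilon$ is the strength of the weakest edge. It makes no comparison with the optimum.

We prove the first kind of guarantee in the second setting:
$$\mathbb E\,T\le C\cdot \mathrm{OPT}_\delta ,$$
where both sides count samples and $C$ is universal. No lower bound on edge strength is needed. The improvement is the removal of the infinite-sample assumption. Our constant is far larger than 2, and we have not optimized it.

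Finite samples raise three difficulties. The edges at a central node may be weak, so that the root is best located by evidence gathered elsewhere. No part of the tree is ever excluded with certainty. Finally, a union bound over candidate roots costs more than a constant factor. Sections 3.1–3.3 address these in turn.

### 1.1 Related Work

**Noiseless Search on Trees.** Berendsohn et al. (2023) showed that the factor 2 is tight for central nodes. Berendsohn & Kozma (2022) gave an approximation scheme, and Berendsohn (2024) a fully polynomial one. For exact queries of unequal cost, Szyfelbein (2026) obtained a $(4+\epsilon)$-approximation, using a level-by-level charging argument inspired by Charikar & Chatziafratis (2017). Our Lemma 4 is a noisy counterpart of such arguments.

**Noisy Search.** Multiplicative-weights methods (Ben-Or & Hassidim, 2008; Emamjomeh-Zadeh et al., 2016; Dereniowski et al., 2021) assume one error rate for all queries. Their bounds depend on $n$ or on the entropy of the prior, and do not compare with the optimum on a tree with unequal edge strengths.

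**Active Hypothesis Testing.** Methods descending from Chernoff (1959), including those for causal discovery (Elahi et al., 2024; Xu & Zhang, 2026), are compared with the optimum as $\delta\to0$ on a fixed instance. Gan et al. (2021) use the same non-asymptotic benchmark as we do. For general testing problems with $n$ hypotheses and one-parameter outcomes, they obtain the ratio $O(s^{-1}\log(n/\delta)\log n)$, where $s$ is the smallest nonzero KL divergence. To our knowledge, no constant ratio was known for causal trees.

## 2 Problem Statement

Let $G$ be a tree on a set $V$ of $n\ge2$ nodes. The variables $X_v$ take finitely many values, and their observational distribution $p$ is known and positive. All edges point away from an unknown root $R$. A *branch at $v$* is a component of $G-v$ or the singleton $\{v\}$. We write $B_v(r)$ for the branch at $v$ containing $r$, and $[r,s]$ for the path from $r$ to $s$.

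A *sample at $v$* is one draw under $\mathsf{do}(X_v=1)$. By Greenewald et al. (2019, Lemma 1 and Appendix B), only the values at the neighbors $u$ of $v$ carry information about $R$. Given $R$, these *coordinates* are independent, with laws
$$X_u\sim P_{vu}:=p(X_u\mid X_v=1)\ \text{ if }v\to u,\qquad X_u\sim Q_{vu}:=p(X_u)\ \text{ if }u\to v.$$
We use only this product form, so the pairs $(P_{vu},Q_{vu})$ may be any distributions of full support.

Write $\mathbb P_r$ for the law under root $r$, and $\mathbb P_q$ for the law when $R\sim q$. The laws $\mathbb P_r$ and $\mathbb P_s$ differ only in coordinates belonging to edges of $[r,s]$. Define
$$h_{vu}=1-\sum_x\sqrt{P_{vu}(x)Q_{vu}(x)},\qquad w(uv)=1/\max(h_{vu},h_{uv}).$$
To *sample the edge* $uv$ means to sample at the endpoint attaining this maximum and read the coordinate of that edge.

An adaptive algorithm is *$\delta$-correct* if, for every $r$, it outputs $r$ with $\mathbb P_r$-probability at least $1-\delta$. For a positive prior $\pi$, let $\mathrm{OPT}_\delta(\pi)$ be the infimum of the expected number of samples over all $\delta$-correct algorithms. We omit $\pi$ when it is uniform. Throughout, $0<\delta\le1/4$ and the optimum is assumed finite.

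For the analysis only, fix a $\delta$-correct algorithm $\mathcal A^*$. Let $t_r$ be its expected number of samples under $\mathbb P_r$, and choose it so that $\bar t:=\sum_r\pi(r)t_r\le2\,\mathrm{OPT}_\delta(\pi)$. Correctness forces $t_r\ge1/2$.

### 2.1 Suboptimality of the central node algorithm

Join three paths of equal length to a hub. Let the variables be uniform bits. Adjacent variables agree with probability $\frac12+n^{-1/2}$ across the three hub edges, and with probability $\frac34$ elsewhere. The following is proved in Appendix G.

**Proposition 1.** *On this instance with $\delta=1/4$, we have $\mathrm{OPT}_\delta=O(\log^2n)$. Algorithms 1 and 8 of Greenewald et al. (2019) take $\Omega(n)$ samples in expectation.*

## 3 Sweep algorithm and variants

Call $(q,c)$ *balanced* if $q$ is a positive distribution and every branch at $c$ has $q$-mass at most $1/2$. If $\max_rq(r)<1/2$, any central node $c$ has this property (Jordan, 1869).

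**Definition 1.** *For balanced $(q,c)$, let $\lambda(q,c)$ be the least $N$ such that some adaptive strategy with at most $N$ samples, taken anywhere in $G$, names $B_c(R)$ with $\mathbb P_q$-error at most $0.35$.*

Balance gives $\lambda\ge1$, and truncating $\mathcal A^*$ gives $\lambda\le\lceil10\max_rt_r\rceil$. We first make constant progress with $O(\lambda)$ samples, without knowing the strategy in Definition 1.

### 3.1 Testing a central node from a distance

Hang the tree from $c$, and let $V_u$ consist of $u$ and its descendants. Likelihood ratios in this subsection compare "the edge points toward $c$" with "the edge points away from $c$". Fix $\varepsilon=0.01$.

Algorithm 1 passes a stake $a_v$ down the tree. At each node it takes the largest batch that the stakes of the children justify. Separate filter samples discard subtrees, and $2y_v^2$ bounds the chance that $v$ survives them when $R=c$.

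---

**Algorithm 1** Sweep$(q,c,\Lambda)$

Set $a_c=y_c=f_c=1$ and visit $c$. To visit $v$, with $u$ ranging over its children:

1. Set $b_u=a_v\,q(V_u)/q(V_v)$. Let $K_v$ be the largest integer $k\ge0$ with $k\le\Lambda\sum_ub_u\min(1,kh_{vu})$. Call $u$ *strong* if $K_vh_{vu}\ge1$ and *weak* otherwise. Set $y_u=y_v\,e^{-\min(1,K_vh_{vu})}$.
2. Draw $K_v$ *planning samples* at $v$. For strong $u$, let $\ell_u$ be the likelihood ratio of their coordinate $u$. For weak $u$, let $\ell_u=1$. *Flag* $u$ if $b_u\ell_u\ge\varepsilon^2y_v^2\,w(uv)/\Lambda$.
3. Let $s_v=\sum_{u\text{ strong}}b_u$ and $S_v=\sum_{u\text{ strong, unflagged}}b_u\ell_u$. For unflagged $u$, set $a_u=b_u$ if $u$ is weak, and $a_u=b_u\ell_u\min(1,s_v/S_v)$ if $u$ is strong.
4. Draw $2K_v$ *filter samples* at $v$. Let $f_u$ be $f_v$ times the likelihood ratio of their coordinate $u$.
5. For each flagged $u$, sample the edge $uv$ until the likelihood ratio of these new samples is below $1/4$. Then visit each unflagged $u$ with $f_u\ge1/4$.

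---

Step 5 may run forever, which is evidence against $R=c$. Appendix B proves the following.

**Lemma 1.** *Let $(q,c)$ be balanced. Under $\mathbb P_c$, Sweep takes at most $10^5\Lambda$ samples in expectation. If $\Lambda\ge10^7\lambda(q,c)$, then under $\mathbb P_q$ it runs forever with probability at least $0.05$.*

The procedure Probe$(q,c,\Lambda)$ converts this evidence into an edge. It runs Sweep for at most $N=10^{11}\Lambda$ samples. Call an edge *cheap* if $w(e)\le10^6N$. Let $e_1,e_2,\dots$ be the cheap edges with no cheap edge between them and $c$, and let $U_i$ be the set of nodes beyond $e_i$.

For $r\in U_i$, let $\tilde L(r)$ be the likelihood ratio of all observed coordinates that belong to $e_i$ or to later edges of $[c,r]$. Probe returns the $e_i$ that maximizes $Z_i=\sum_{r\in U_i}q(r)\tilde L(r)$, or nothing if no edge is cheap. It *succeeds* if it returns an edge of $[c,R]$.

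**Lemma 2.** *If $(q,c)$ is balanced and $\Lambda\ge10^7\lambda(q,c)$, Probe succeeds with $\mathbb P_q$-probability at least $0.02$.*

The proof is in Appendix C.

### 3.2 Adaptive search without exclusion

Since $p$ is known, the scale $\Lambda$ can be found by simulation, which uses no real samples. Let $\theta=1/600$.

---

**Algorithm 2** Split$(q,c)$

1. For $i=0,1,\dots$, estimate the $\mathbb P_q$-success probability of Probe$(q,c,2^i)$ by simulation, to within $0.005$ with failure probability at most $4^{-i-1}$. Let $\Lambda$ be the first $2^i$ whose estimate is at least $0.015$.
2. With probability $1/2$, run Probe$(q,c,\Lambda)$ on real samples. Otherwise run it on samples simulated from an independent root drawn from $q$.
3. If an edge $e$ is returned, sample it $\lceil w(e)\ln(256/\theta^3)\rceil$ times.

---

Let $m_q(v)=1-\max_Bq(B)$, with the maximum over the branches at $v$. One call to Split reduces this uncertainty at every node, as we show in Appendix C.

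**Lemma 3.** *Let $(q,c)$ be balanced and $R\sim q$. Split takes $O(\lambda(q,c))$ samples in expectation. The resulting posterior $q'$ satisfies, for every $v$,*
$$\mathbb E\sqrt{m_{q'}(v)}\le\gamma\sqrt{m_q(v)},\qquad\gamma:=1-\theta/8.$$

The search below also uses a finite procedure Test$(c,\eta)$, defined in Section 3.3.

---

**Algorithm 3** Search$(\pi)$

Maintain the exact posterior $q$, starting from $\pi$. Repeat forever:

- If some $c$ has $q(c)\ge1/2$, *nominate* $c$ and run Test$(c,0.1)$.
- Otherwise, run Split$(q,c)$ at a central node $c$.

---

Appendix D charges the calls to Split to samples of $\mathcal A^*$.

**Lemma 4.** *If $R\sim\pi$, all calls to Split in the infinite run of Search together take $O(\bar t\,)$ samples in expectation.*

### 3.3 Stopping with confidence

For $\eta\le0.1$ and a size $N$, consider the following test of $R=c$.

1. Take $N$ samples at $c$. For each neighbor $u$, apply the Neyman–Pearson test to coordinate $u$. It *clears* $u$ with probability at most $\eta/2$ when $u\to c$, and subject to this, with the largest possible probability when $c\to u$.
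2. Sample at each uncleared $u$ in turn. Clear it once the likelihood ratio of $u\to c$ against $c\to u$, computed from coordinate $c$ of these samples, is at most $\eta/2$.
3. Accept if all neighbors are cleared with at most $N$ samples in step 2. Otherwise stop at that budget and reject.

Test$(c,\eta)$ uses the least power of two $N$ for which $\mathbb P_c(\text{accept})\ge0.9$. The next lemma is proved in Appendix E.

**Lemma 5.** *Test$(c,\eta)$ accepts with probability at most $\eta$ under every root $r\ne c$. It takes $O\big(t_c\,(1+\frac{\log(1/\eta)}{\log(1/\delta)})\big)$ samples.*

For a particular root, one search may nominate many wrong nodes. We avoid a union bound over them by requiring two independent searches to agree.

---

**Algorithm 4** Finite-sample root finding

1. Run two independent copies of Search with the uniform prior. Each uses only its own samples.
2. Once both copies have nominated a node $c$, not necessarily at the same time, start a *verifier* for $c$. It runs Test$(c,2^{-k}\delta/12)$ for $k=1,2,\dots$ on its own samples.
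3. In each cycle, give one sample to each copy, and one to a verifier that has received the fewest samples, if there is one.
4. Output the first node accepted by its verifier.

---

Our main result is proved in Appendix F.

**Theorem 1.** *There is a universal constant $C$ such that, for every tree, every positive $p$ and every $\delta\le1/4$, Algorithm 4 is $\delta$-correct and its number of samples $T$ satisfies*
$$\mathbb E\,T\le C\cdot\mathrm{OPT}_\delta ,$$
*where the root has the uniform prior. For alphabets of bounded size, its expected number of real-arithmetic operations is polynomial in $n$ and $\mathrm{OPT}_\delta$.*

### 3.4 General priors and other intervention sets

The same tools give the following, also proved in Appendix F.

**Theorem 2.** *For every positive prior $\pi$, a variant of Search is $\delta$-correct and satisfies*
$$\mathbb E\,T=O\Big(1+\frac{\log n}{\log(1/\delta)}\Big)\,\mathrm{OPT}_\delta(\pi).$$
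*In particular, the ratio is a universal constant when $\delta\le1/n$.*

**Remark 1.** If a node $v$ cannot be intervened on, set $P_{vu}=Q_{vu}$ for all $u$ and simulate its samples. Both theorems then hold against the optimum under the same restriction. If the optimum may choose among $k$ intervention values per node, treat one draw for each value as a single sample. The product form is preserved, and the sample bounds lose a factor $k$, which is 2 for binary variables.

## 4 Conclusion

Causal trees can be learned within a constant factor of the optimal cost even when every sample is counted and edge strengths are arbitrary. It remains open to obtain a small constant, to remove the extra factor in Theorem 2, and to treat chordal skeletons.

## References

- M. Ben-Or, A. Hassidim. The Bayesian learner is optimal for noisy binary search. FOCS, 2008.
- B. A. Berendsohn. *Search trees on graphs*. PhD thesis, FU Berlin, 2024.
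- B. A. Berendsohn, I. Golinsky, H. Kaplan, L. Kozma. Fast approximation of search trees on trees with centroid trees. ICALP, 2023.
- B. A. Berendsohn, L. Kozma. Splay trees on trees. SODA, 2022.
- M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA, 2017.
- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- D. Dereniowski, A. Łukasiewicz, P. Uznański. Noisy (binary) searching: simple, fast and correct. arXiv:2107.05753, 2021.
- M. Q. Elahi, L. Wei, M. Kocaoglu, M. Ghasemi. Adaptive online experimental design for causal discovery. arXiv:2405.11548, 2024.
- E. Emamjomeh-Zadeh, D. Kempe, V. Singhal. Deterministic and probabilistic binary search in graphs. STOC, 2016.
- K. Gan, S. Jia, A. Li. Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS, 2021.
- K. Greenewald, D. Katz, K. Shanmugam, S. Magliacane, M. Kocaoglu, E. Boix-Adserà, G. Bresler. Sample efficient active learning of causal trees. NeurIPS, 2019.
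- T. S. Jayram. Hellinger strikes back. APPROX-RANDOM, 2009.
- C. Jordan. Sur les assemblages de lignes. *J. Reine Angew. Math.*, 1869.
- M. Szyfelbein. Average case graph searching in non-uniform cost models. arXiv:2603.17916, 2026.
- H. Xu, C. Zhang. FOCUS: Fixed-confidence online causal learning using sequential adaptive interventions. arXiv:2609.32165, 2026.

# Supplementary material

## A Tools for adaptive experiments

We use three standard facts.

- If $L$ is the likelihood ratio of the wrong law to the true law for $k$ draws of coordinate $u$ at $v$, then $\mathbb E\sqrt L=(1-h_{vu})^k$.
- A nonnegative martingale started at $x$ ever reaches $z$ with probability at most $x/z$ (Ville's inequality).
- The squared Hellinger distance $1-\sum\sqrt{PQ}$ is subadditive over independent coordinates.

We also need an elementary form of subadditivity for adaptive experiments (compare Jayram, 2009).

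**Lemma 6.** *Run a strategy with boundedly many steps under laws $\mathbb P$ and $\mathbb P'$. Let $d_t$ be the squared Hellinger distance between the two conditional laws of its $t$-th observation. For every event $E$ of the run and every $\alpha\in(0,1)$,*
$$\mathbb P'(E)\ge\mathbb P(E)-\mathbb P\Big(\sum_td_t>\alpha\Big)-\sqrt{2\alpha}.$$

*Proof.* Interrupt the strategy just before the sum would exceed $\alpha$. By backward induction, with budget $\alpha'$ left, the two laws of the remaining transcript have affinity $\sum\sqrt{\mathbb P\,\mathbb P'}\ge1-\alpha'$. The inductive step is $(1-d)(1-\alpha'+d)\ge1-\alpha'$ for $d\le\alpha'$. The interrupted transcripts are therefore within total variation $\sqrt{1-(1-\alpha)^2}\le\sqrt{2\alpha}$. Apply this to the event that $E$ occurs without interruption. $\square$

## B Proof of Lemma 1: The sweep

Draw in advance an infinite tape of planning samples at each node. The *plan* is the set of nodes reached by applying steps 1–3 and continuing to every unflagged child, ignoring the filter. It is determined by the strong coordinates that it reads, whose values we denote by $\mathcal D$. Below, $v$ ranges over the plan and $u$ is a child of $v$. Put $a_v^\circ=a_vq(v)/q(V_v)$.

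### B.1 Properties of the plan

Steps 1 and 3 give
$$a_v^\circ+\sum_{u\text{ unflagged}}a_u\le a_v^\circ+\sum_ub_u=a_v. \tag{1}$$
Hence $a_v\le1$ and $K_v\le\Lambda$. The inequality in step 1 fails for $k=\max(1,2K_v)$, and no child is strong when $K_v=0$. Therefore
$$s_v\le2K_v/\Lambda,\qquad\sum_{u\text{ weak}}b_uh_{vu}\le2/\Lambda. \tag{2}$$

Next, $x\le2(1-e^{-x})$ on $[0,1]$. All strong children have the same $y_u$, and their new stakes sum to at most $s_v$. Thus
$$\frac{y_vK_v}{\Lambda}\le2\sum_ub_u(y_v-y_u)\le2\Big(y_va_v-\sum_{u\text{ unflagged}}y_ua_u\Big).$$
Summing over the plan telescopes to
$$\sum_vy_vK_v\le2\Lambda. \tag{3}$$

The likelihood ratio $L(r)$ of $\mathcal D$ under $\mathbb P_r$ against $\mathbb P_c$ is the product of those $\ell_u$ along $[c,r]$ that the plan defines. Induction down the tree gives
$$a_v\le q(V_v)L(v),\qquad a_v^\circ\le q(v)L(v),\qquad b_u\ell_u\le q(V_u)L(u). \tag{4}$$
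The sets $V_u$ with $u$ flagged are disjoint, and $L$ is constant on each of them. Hence
$$\varphi:=\mathbb E_c\sum_{u\text{ flagged}}b_u\ell_u\le\mathbb P_q(R\in V_u\text{ for some flagged }u)\le1. \tag{5}$$

Step 3 discards the stake $(S_v-s_v)_+$. Given the plan up to $v$, the $\ell_u$ are independent with mean 1 under $\mathbb P_c$, so $\mathbb E_cS_v\le s_v$. A strong child has $w(uv)\le K_v$, so each term of $S_v$ is at most $\varepsilon^2y_v^2K_v/\Lambda$. By (2), conditionally,
$$\mathbb E_c(S_v-s_v)_+\le\sqrt{\operatorname{Var}S_v}\le\sqrt{s_v\varepsilon^2y_v^2K_v/\Lambda}\le\sqrt2\,\varepsilon\, y_vK_v/\Lambda .$$
By (3), the expected total discarded is at most $3\varepsilon$. Multiplication by $\ell_u$ preserves stake in expectation, so
$$\mathbb E_c\sum_va_v^\circ\ge1-\varphi-3\varepsilon. \tag{6}$$

### B.2 Cost when $R=c$

Draw the filter samples for the whole plan. Given the plan, $\mathbb E_c\sqrt{f_v}\le y_v^2$, so $v$ is visited with probability at most $2y_v^2$. An edge test in step 5 has expected length at most $\sum_{k\ge0}2(1-1/w)^k=2w$. By (3), (5) and the flagging rule, the expected cost is at most
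$$\mathbb E_c\Big[6\sum_vy_v^2K_v+4\sum_{u\text{ flagged}}y_v^2w(uv)\Big]\le12\Lambda+4\Lambda\varphi/\varepsilon^2\le10^5\Lambda.$$

### B.3 Detection

Let $\mathcal A$ attain $\lambda=\lambda(q,c)$. Run it on the planning tapes, and let $N_v$ be the number of entries it reads at $v$. Given $\mathcal D$, all coordinates outside $\mathcal D$ are independent and keep their original laws. For $r$ in the plan, define
$$D_r=\sum_{vu\in[c,r]}\Big(N_uh_{uv}+\mathbf 1\{u\text{ weak}\}N_vh_{vu}+\mathbf 1\{u\text{ strong},\,N_v>K_v\}\Big),$$
where $v$ is the parent of $u$.

Compare $\mathbb P_c(\cdot\mid\mathcal D)$ with $\mathbb P_r(\cdot\mid\mathcal D)$. If $D_r<1$, every strong coordinate on this path that $\mathcal A$ reads is part of $\mathcal D$, and so $\sum_td_t\le D_r$. Lemma 6 with $\alpha=\varepsilon^2/2$ and Markov's inequality give
$$\mathbb P_r(\mathcal A\ne B_c(r)\mid\mathcal D)\ge\mathbb P_c(\mathcal A\ne B_c(r)\mid\mathcal D)-2\varepsilon^{-2}\,\mathbb E_c[D_r\mid\mathcal D]-\varepsilon. \tag{7}$$

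By (1), the $a^\circ$-mass of $V_u$ is at most $a_u$. An unflagged $u$ has $a_uh_{uv}\le\varepsilon^2/\Lambda$. Together with (2), this shows that on every run
$$\sum_ra_r^\circ D_r\le\sum_vN_v\,\frac{\varepsilon^2+2+2}{\Lambda}\le\frac{5\lambda}{\Lambda}.$$

Every branch at $c$ has $a^\circ$-mass at most $1/2$. For $\{c\}$ and for weak children this follows from balance. An unflagged strong child has $a_u\le\varepsilon^2K_c/\Lambda\le\varepsilon^2$, and a flagged child carries no $a^\circ$-mass.

The error of $\mathcal A$ equals $\mathbb E_c\sum_rq(r)L(r)\,\mathbb P_r(\mathcal A\ne B_c(r)\mid\mathcal D)$. By (4), (6), (7) and $\Lambda\ge10^7\lambda$,
$$0.35\ge(1-\varphi-3\varepsilon)-\frac12-\frac{10\lambda}{\varepsilon^2\Lambda}-\varepsilon\ge0.45-\varphi .$$
By (5), $R$ lies in $V_u$ for a flagged $u$ with probability at least $0.1$.

Condition on such a root and plan. Along $[c,u]$ the values $1/f_v$ form a martingale, so the filter passes the whole path with probability at least $3/4$. Independently, by Ville's inequality, the edge test at $u$ never ends with probability at least $3/4$. If both happen, Sweep does not halt. This has probability at least $0.1\cdot\frac9{16}>0.05$. $\square$

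## C Proofs of Lemmas 2 and 3: Progress in one round

### C.1 Proof of Lemma 2

For $r\in U_i$, let $\tilde{\mathbb P}_r$ be the sampling law obtained from $\mathbb P_c$ by reversing only $e_i$ and the later edges of $[c,r]$. Its likelihood ratio is $\tilde L(r)$. For $r\in U_0:=V\setminus\bigcup_{i\ge1} U_i$, let $\tilde{\mathbb P}_r=\mathbb P_c$.

The laws $\mathbb P_r$ and $\tilde{\mathbb P}_r$ differ only on edges of $[c,r]$ that are not cheap, and a sample sees at most two of these. By Lemma 6 with $\alpha=2\cdot10^{-6}$, they are within total variation $0.002$.

For $r\in U_i$ and $s\in U_j$ with $i\ne j$, the product $\tilde L(r)\tilde L(s)$ is the likelihood ratio for reversing two disjoint sets of edges. It therefore has $\mathbb P_c$-mean 1, which gives
$$\mathbb E_cZ_iZ_j=q(U_i)q(U_j),\qquad\tilde{\mathbb E}_rZ_j=q(U_j). \tag{8}$$
It follows that $Y=q(U_0)+\sum_iZ_i\mathbf 1\{Z_i\le100\}$ has $\mathbb E_cY^2\le101$.

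Let $E$ be the event that Sweep has not halted within $N$ samples. Lemma 1 gives $\mathbb P_c(E)\le10^{-6}$ and $\tilde{\mathbb P}_q(E)\ge0.048$. Moreover,
$$\tilde{\mathbb P}_q(E)\le\mathbb E_c[Y\mathbf 1_E]+\tilde{\mathbb P}_q(R\in U_i\text{ and }Z_i>100\text{ for some }i).$$
By Cauchy–Schwarz the first term is at most $0.011$, so the second is at least $0.037$. By (8), the probability that $Z_j>100$ for some $U_j$ not containing $R$ is at most $0.01$. Probe thus succeeds with $\mathbb P_q$-probability at least $0.037-0.01-0.002>0.02$. $\square$

### C.2 Proof of Lemma 3

By Lemma 2, step 1 passes over a scale $2^i\ge10^7\lambda$ with probability at most $4^{-i-1}$. Hence $\mathbb E\Lambda^k=O(\lambda^k)$ for each fixed $k$. Steps 2 and 3 take $O(\Lambda)$ samples, which proves the cost bound.

With probability at least $2/3$ all estimates are accurate, and then the chosen scale has success probability $s\ge0.01$. Fix such a scale and a node $v$. Let $a$ be the probability that Probe returns an edge of $[c,v]$.

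A real run returns an edge of $[v,R]$ with probability at least $s-a$. A simulated run is independent of $R$, and $R\notin B_c(v)$ with probability at least $1/2$. So it returns an edge of $[v,R]$ with probability at least $a/2$. Since $\frac12(s-a)_++\frac a4\ge\frac s4$, step 2 returns an edge of $[v,R]$ with overall probability at least $\theta$.

Let $H$ be the side of $e$ on which the likelihood ratio from step 3 places the root. Under every root, $H$ is wrong with probability at most $\eta:=\theta^3/256$. The event $E$ that $H$ is defined and $v\notin H$ has probability at least $\theta-\eta$. On $E$, the set $H$ lies within one branch at $v$.

Write $m=m_q(v)$ and $m'=m_{q'}(v)$. We find an observable event $E'$ with
$$\mathbb P(E')\ge\theta/2,\qquad\mathbb E[m'\mathbf 1_{E'}]\le4\eta m/\theta .$$

**Case 1: $m\ge\theta/4$.** Take $E'=E$. Then $\mathbb E[m'\mathbf 1_E]\le\mathbb P(E,\,R\notin H)\le\eta$.

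**Case 2: $m<\theta/4$.** Let $B$ be the heaviest branch at $v$ under $q$, and take $E'=E\cap\{H\subseteq B\}$. On $E\setminus E'$, either $R\notin B$ or $H$ is wrong. So $\mathbb P(E')\ge\theta-2\eta-m\ge\theta/2$. Also $\mathbb E[m'\mathbf 1_{E'}]\le\mathbb P(R\notin B,\ H\text{ wrong})\le\eta m$.

Concavity gives $\mathbb Em'\le m$. By Cauchy–Schwarz on $E'$ and on its complement,
$$\mathbb E\sqrt{m'}\le\sqrt{4\eta m/\theta}+\sqrt{(1-\theta/2)m}\le(\theta/8+1-\theta/4)\sqrt m.\qquad\square$$

## D Proof of Lemma 4: Charging to the optimal algorithm

Index the calls to Split by $j$. Let $\mathcal F_j$, $q_j$ and $c_j$ be the history, posterior and central node at the start of call $j$. Put $\lambda_j=\lambda(q_j,c_j)$ and $m_j=m_{q_j}$, both taken to be zero if call $j$ never occurs.

Between calls, $\sqrt{m_q(v)}$ is a bounded supermartingale, since it is concave in $q$. Lemma 3 and optional stopping give
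$$\mathbb E\Big[\sqrt{m_{j+k}(c_j)}\ \Big|\ \mathcal F_j\Big]\le\gamma^k. \tag{9}$$

**Candidate sets.** Let $\beta_k=(1-\gamma)\gamma^k/20$. For each $i<j$ with $m_j(c_i)\le\beta_{j-i}$, take the $q_j$-heaviest branch at $c_i$. Let $C_j$ be the intersection of these branches, or $V$ if there are none. Then $C_j$ is connected, and $q_j(C_j)\ge1-\sum_{k\ge1}\beta_k\ge0.95$.

If $C_{j+k}\not\subseteq B_{c_j}(R)$, then either $m_{j+k}(c_j)>\beta_k$ or $R$ is outside the $q_{j+k}$-heaviest branch at $c_j$. By (9), this has conditional probability at most $\gamma^k/\sqrt{\beta_k}+\gamma^k$, which is summable in $k$. Hence there is a universal $M$ such that the event
$$E_j=\{C_{j'}\subseteq B_{c_j}(R)\text{ for every call }j'\ge j+M\}$$
has $\mathbb P(E_j\mid\mathcal F_j)\ge1-1/40$.

**Charges.** Run $\mathcal A^*$ with the same root on independent samples. Let $Y_j$ count its samples at nodes of $C_j\setminus B_{c_j}(R)$, with $Y_j=0$ if call $j$ never occurs. On $E_j$, these nodes lie in no $C_{j'}$ with $j'\ge j+M$. Each sample is therefore counted at most $M$ times in $\sum_jY_j\mathbf 1_{E_j}$, and
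$$\mathbb E\sum_jY_j\mathbf 1_{E_j}\le M\bar t. \tag{10}$$

**Each charge is large.** Given $\mathcal F_j$, consider the following strategy for naming $B_{c_j}(R)$. Run $\mathcal A^*$, simulating its samples outside $C_j$ from a fixed root in $C_j$. Because $C_j$ is connected, the simulation is exact whenever $R\in C_j$.

If $\mathcal A^*$ halts, name the branch containing its output. If it first requests a $\lambda_j$-th sample inside $C_j$, stop without taking it, and name a branch containing the largest number of these $\lambda_j$ requests.

This strategy takes fewer than $\lambda_j$ samples, so its error exceeds $0.35$. Coupled with the true run of $\mathcal A^*$, it errs only if $R\notin C_j$, or $\mathcal A^*$ errs, or $Y_j\ge\lambda_j/2$. Hence
$$\mathbb P(Y_j\ge\lambda_j/2\mid\mathcal F_j)\ge0.35-0.05-0.25=1/20 .$$
So $\mathbb E[Y_j\mathbf 1_{E_j}\mid\mathcal F_j]\ge\lambda_j/80$, and (10) gives $\mathbb E\sum_j\lambda_j\le80M\bar t$. The cost bound of Lemma 3 finishes the proof. $\square$

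## E Proof of Lemma 5: Verifying a root

Under $r\ne c$, the neighbor $u$ of $c$ on $[c,r]$ has $u\to c$. It is cleared with probability at most $\eta/2$ in step 1, and at most $\eta/2$ in step 2 by Ville's inequality. It remains to bound $N$.

**A reference test.** Truncate $\mathcal A^*$ at $\lceil20t_c\rceil$ samples. It then outputs $c$ with probability at least $0.7$ under $\mathbb P_c$, and at most $\delta$ under any other root. Accept if a majority of $\nu$ independent runs output $c$. By Chernoff bounds, the two error probabilities are at most $e^{-0.08\nu}$ and $(4\delta(1-\delta))^{\nu/2}\le\delta^{\nu/10}$.

We obtain a test $\mathcal B$ with at most $N_0=O\big(t_c(1+\frac{\log(1/\eta)}{\log(1/\delta)})\big)$ samples and
$$\mathbb P_c(\mathcal B\text{ rejects})\le1/500,\qquad\mathbb P_u(\mathcal B\text{ accepts})\le\eta^2/16\ \text{ for each neighbor }u.$$
Let $N\ge1280N_0$, and draw a tape of samples at each node. Let $x_u$ be coordinate $u$ of the first $N$ entries at $c$, and let $N_u$ be the number of entries that $\mathcal B$ reads at $u$.

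**Cost of step 2.** Let $\tau_u$ be the number of entries at $u$ needed to clear $u$. Let $k_u$ be the least integer with $\mathbb P_c(\tau_u\le k_u)\ge1/4$, or $\infty$ if there is none. We claim that $\mathbb E_c\tau_u\le16k_u$.

Suppose $k_u<\infty$ and put $b=\ln(2/\eta)>2$. Cut the tape into blocks, each ending after $k_u$ entries or as soon as its own log-likelihood ratio $Y$ is at most $-b$. Then $\mathbb E_ce^Y=1$ and $\rho:=\mathbb P_c(Y\le-b)\ge1/4$. Using $Y\le e^Y-1$,
$$\mathbb E_c\max(Y,-b)\le-\rho b+1-(1-\rho)\le-b/8 .$$
The partial sums of $\max(Y,-b)$ dominate those of $Y$, and they are at least $-2b$ when they first fall to $-b$ or below. By Wald's identity, this takes at most 16 blocks in expectation. The claim follows.

**Few neighbors reach step 2.** Let $E_u$ be the event that $\mathcal B$ accepts and that the likelihood ratio of coordinate $c$ in its $N_u$ entries at $u$ exceeds $\eta/2$. Put $\psi_u(x_u)=\mathbb P_c(E_u\mid x_u)$. Since $\mathbb P_u$ and $\mathbb P_c$ differ only on the edge $cu$, a change of measure gives
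$$\eta^2/16\ge\mathbb P_u(E_u)\ge(\eta/2)\,\mathbb E_u\psi_u(x_u).$$
So $\mathbb P_u(\psi_u\ge1/4)\le\eta/2$. By optimality of the Neyman–Pearson test, the $\mathbb P_c$-probability $p_u$ that step 1 leaves $u$ uncleared is at most $\mathbb P_c(\psi_u<1/4)$.

Let $g_u=\mathbb P_c(\mathcal B\text{ rejects}\mid x_u)$. As $\tau_u$ is independent of $x_u$,
$$1-\psi_u\le g_u+\mathbb P_c(N_u\ge k_u\mid x_u)+\mathbb P_c(\tau_u<k_u),$$
and the last term is at most $1/4$. Therefore
$$p_u\le\mathbb P_c(g_u>1/4)+4\,\mathbb P_c(N_u\ge k_u).$$

The $x_u$ are independent, so the centered $g_u$ are mutually orthogonal projections of the indicator that $\mathcal B$ rejects. Hence $\sum_u\operatorname{Var}g_u\le1/500$, and Chebyshev's inequality gives $\sum_u\mathbb P_c(g_u>1/4)\le0.05$. Finally,
$$\mathbb P_c(\text{reject})\le\sum_up_u\,\frac{\mathbb E_c\min(\tau_u,N)}{N}\le0.05+\frac{64}N\sum_{u:\,k_u<\infty}k_u\,\mathbb P_c(N_u\ge k_u)\le0.05+\frac{64N_0}N\le0.1.$$
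So Test$(c,\eta)$ chooses $N=O(N_0)$, and it takes at most $2N$ samples. $\square$

## F Proofs of Theorems 1 and 2

### F.1 Wrong nominations

**Lemma 7.** *(a) If $R\sim\pi$, the probability that $R\ne c$ and Search$(\pi)$ nominates $c$ at least $k$ times is at most $(2/3)^{k-1}\pi(c)$.*

*(b) Run the two copies in Algorithm 4 forever, and let $F$ be the number of nodes other than the root that both nominate. Then $\mathbb E_rF\le12$ for every $r$.*

*Proof.* (a) Condition on $R\ne c$. The odds $o=q(c)/(1-q(c))$ form a martingale, so $\sqrt o$ is a supermartingale. A test of $c$ accepts with probability at least $0.9$ under $c$, and at most $0.1$ under any mixture of other roots. The two laws of its transcript thus have affinity at most $2\sqrt{0.1}<2/3$. Each such test therefore multiplies the conditional expectation of $\sqrt o$ by at most $2/3$.

Let $o_k\ge1$ be the odds at the $k$-th nomination of $c$, with $o_k=0$ if there is none. That nomination has conditional probability at most
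$$\mathbb E\sqrt{o_k}\le(2/3)^{k-1}\,\mathbb E\sqrt{o_1}\le(2/3)^{k-1}\,\mathbb Eo_1\le(2/3)^{k-1}\frac{\pi(c)}{1-\pi(c)}.$$

(b) Under $\mathbb P_r$, each ratio $q(c)/q(r)$ is a martingale started at 1. Say that $c\ne r$ has *level* $i\ge0$ in a copy if this ratio lies in $[2^i,2^{i+1})$ at its first nomination. By Ville's inequality, $c$ has level at least $i$ with probability at most $2^{-i}$.

Consider the first time a node receives level $i$. That node holds at least half the posterior, so the ratios of all other nodes sum to less than $2^{i+1}$. By Ville's inequality, at most 2 of them in expectation reach $2^i$ from then on. So at most 3 nodes have level $i$ in expectation. By independence and symmetry of the copies,
$$\mathbb E_rF\le2\sum_{i\ge0}\sum_{c\ne r}\mathbb P_r(c\text{ has level }i)\,\mathbb P_r(c\text{ has level}\ge i)\le2\sum_{i\ge0}3\cdot2^{-i}=12.\qquad\square$$

### F.2 Proof of Theorem 1

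**Sample complexity.** Let $\sigma_i$ be the number of samples that copy $i$ takes before it nominates $R$. These samples belong to calls to Split or to tests of wrong nominees. Lemmas 4, 5 and 7(a) give
$$\mathbb E\sigma_i\le O(\bar t\,)+\sum_c3\pi(c)\,O(t_c)=O(\bar t\,).$$

Let $W$ be the number of samples that the verifier of $R$ needs in order to accept. Under $\mathbb P_r$, its $k$-th test costs $O(kt_r)$ and is reached with probability at most $0.1^{k-1}$. So $\mathbb E_rW=O(t_r)$.

While this verifier is running, the schedule gives each other verifier at most $W$ samples. Thus
$$T\le3\big(1+\sigma_1+\sigma_2+(F+1)W\big).$$
Given the root, $F$ and $W$ are independent. Lemma 7(b) yields $\mathbb ET=O(\bar t\,)=O(\mathrm{OPT}_\delta)$. In particular, the algorithm halts almost surely under every root.

**Correctness.** The verifier of a wrong node ever accepts with probability at most $\sum_k2^{-k}\delta/12=\delta/12$, independently of the two copies. The error under $\mathbb P_r$ is therefore at most $(\delta/12)\,\mathbb E_rF\le\delta$.

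**Computation.** Under the uniform prior, every $t_r$ and $\lambda_j$ is $O(n\bar t\,)$. The expected number of calls to Split is $O(\bar t\,)$, since each has $\lambda_j\ge1$. A call takes time polynomial in $n$ and $\Lambda$, and the moments of $\Lambda$ were bounded in Appendix C.2.

For bounded alphabets, the Neyman–Pearson tests and the laws of $\min(\tau_u,N+1)$ can be computed in time polynomial in $N$ by dynamic programming over symbol counts. A convolution over the neighbors then gives $\mathbb P_c(\text{accept})$. The verifiers only prepare tests of index at most $T+1$.

It remains to see that every fixed moment of $T$ is polynomial in $n\bar t$. This holds for $W$ by its geometric tail. Lemmas 4 and 7(a) hold for every positive prior, so they apply again from each intermediate posterior. Since the posterior of a nominee is at least $1/2$, and the next nomination comes after $O(n\bar t\,)$ calls to Split in expectation, it suffices to control the wrong nominations. By Lemma 7(a), their total number exceeds $nk$ with probability at most $(2/3)^k$. The number of calls to Split has an exponential tail at scale $O(n\bar t\,)$, by restarting the bound of Appendix D. So each $\sigma_i$ has polynomial moments, and $F\le n$. The expected total work is thus polynomial in $n$ and $\bar t$. $\square$

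### F.3 Proof of Theorem 2

Run one copy of Search$(\pi)$. At the $k$-th nomination of $c$, use Test$(c,2^{-k}\delta/n)$ in place of Test$(c,0.1)$, and output the first node accepted. A union bound over $c$ and $k$ bounds the error by $\delta$ under every root.

All these test levels are below $0.1$, so the proofs of Lemmas 4 and 7(a) apply unchanged. The $k$-th test of $c$ occurs with probability at most $\big((2/3)^{k-1}+0.1^{k-1}\big)\pi(c)$. By Lemma 5 it costs $O\big(kt_c(1+\frac{\log n}{\log(1/\delta)})\big)$. Summing over $k$ and $c$ and adding the cost in Lemma 4 proves the bound. $\square$

## G Proof of Proposition 1: Central node counterexample

For the upper bound, orient the second edge of each leg with $O(\log n)$ samples and error $n^{-2}$. If one of these tests places the root beyond its edge, binary search that leg with $O(\log n)$ more such tests. Otherwise, orient the three hub edges with $O(n\log n)$ samples. The second case has probability $O(1/n)$, so the expected cost is $O(\log^2n)$. The error is $o(1)$ under every root.

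Algorithm 1 of Greenewald et al. samples at a central node of the posterior until some node has mass above $1-\delta$. While the likelihood ratios of the three hub edges lie in $[0.9,1.1]$, the hub is the only central node and the algorithm does not stop. The logarithms of these ratios are random walks with steps $O(n^{-1/2})$ and drift $O(1/n)$. By Kolmogorov's inequality, the ratios stay in this range for $\Omega(n)$ steps with probability at least $1/2$.

Their Algorithm 8 always ends with a batch of at least $\epsilon^{-2}$ samples, and here $\epsilon\le n^{-1/2}$. $\square$
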